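\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Wnc}{\mathcal{W}_{nc,1}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Notation}[Theorem]{Notation}

\title[Cumulant bounds by a single coupling]{Cumulant bounds for classical, free and Boolean infinitely divisible laws by a single coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short proof of the cumulant-type bound of Jaramillo and Vazquez-Becerra for the Wasserstein distance between two classically, freely or Boolean infinitely divisible laws $\mu$ and $\nu$. As in their theorem, the L\'evy measure of $\mu$ is finite, that of $\nu$ consists of $m$ atoms, and the Gaussian variance of $\nu$ is at most that of $\mu$. The proof needs moments and cumulants only up to order $2m+2$, and its constant depends only on the L\'evy measure of $\nu$.

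\section{Introduction}

Within the class of infinitely divisible laws, closeness to a simple enough target can be read off from finitely many moments. This note concerns a quantitative form of that principle for the classical, free and Boolean convolutions, written $\ast$, $\boxplus$ and $\uplus$.

Fix $\circledast\in\{\ast,\boxplus,\uplus\}$. A law is \emph{$\circledast$-infinitely divisible} if it has a $\circledast$-convolution root of every order. We write $m_n[\,\cdot\,]$ for moments and $\kappa_n[\,\cdot\,]$ for $\circledast$-cumulants. The following result of Arizmendi is an analogue of the fourth moment theorem of Nualart and Peccati \cite{NP}.

\begin{Theorem}[{\cite[Theorem 4.1]{Ari}}]
Let $\nu$ be $\circledast$-infinitely divisible, and suppose that the measure in its L\'evy pair is carried by $k$ points. Any sequence of $\circledast$-infinitely divisible laws whose first $2k+2$ cumulants tend to those of $\nu$ converges weakly to $\nu$.
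\end{Theorem}

For Gaussian targets, rates were found by Arizmendi and Jaramillo \cite{AJ} in the classical and free cases. For the Boolean case see C\'ebron and Pan \cite[Corollary 3.4]{CP}. Targets with jumps were taken up by Jaramillo and Vazquez-Becerra \cite{JV}, whose setting we adopt.

\begin{Notation}\label{not:setting}
Let $g_{\sigma^2}$ be the centered $\circledast$-Gaussian law of variance $\sigma^2$. For a finite measure $\eta$ with finite first moment, let $\pi_\eta$ be the centered compound $\circledast$-Poisson law with L\'evy measure $\eta$ (see Section \ref{sec:prelim}). Throughout,
\[
\mu=g_{\sigma^2}\circledast\pi_\eta\circledast\delta_a,\qquad
\nu=g_{\zeta^2}\circledast\pi_\Delta\circledast\delta_b,\qquad
\Delta=\sum_{k=1}^m\lambda_k\delta_{x_k},
\]
where $a,b\in\R$, $\sigma,\zeta\ge0$, $m\ge1$, the $\lambda_k$ are positive, and the $x_k$ are distinct and non-zero. We put $x_0=0$, and we write $W_1$ and $\Wnc$ for the classical and non-commutative $1$-Wasserstein distances.
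\end{Notation}

\begin{Theorem}[{\cite[Theorem 1.9]{JV}}]\label{thm:JV}
Assume that $\zeta\le\sigma$, that $\mu$ has a finite moment of order $2m+4$, and that $S:=\sum_{n=1}^{2m+4}|\kappa_n[\mu]-\kappa_n[\nu]|\le1$. Then $\Wnc(\mu,\nu)\le C\,S^{1/2}$, where $C$ depends only on $\Delta$ and $m_2[\mu]$.
\end{Theorem}

We prove the following slightly stronger statement.

\begin{Theorem}\label{thm:main}
Let $\circledast\in\{\ast,\boxplus,\uplus\}$, and let $\mu,\nu$ be as in Notation \ref{not:setting}. Assume that $\zeta\le\sigma$ and that $\mu$ has a finite moment of order $2m+2$. Then
\begin{equation}\label{eq:main}
\Wnc(\mu,\nu)^2\le W_1(\mu,\nu)^2\le (a-b)^2+C_\Delta\,\Ec,
\qquad
\Ec:=\sum_{n=2}^{2m+2}\big|\kappa_n[\mu]-\kappa_n[\nu]\big|,
\end{equation}
where $C_\Delta\ge1$ depends only on $\Delta$.
\end{Theorem}

Theorem \ref{thm:JV} follows with $C=C_\Delta^{1/2}$, because $S\le1$ gives $(a-b)^2\le|a-b|=|\kappa_1[\mu]-\kappa_1[\nu]|$.

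\begin{Remark}\label{rem:constant}
Set $U=\max\{1,|x_1|,\dots,|x_m|\}$ and $d=\min\{1,|x_i-x_j|:0\le i<j\le m\}$. One may take
\begin{equation}\label{eq:constant}
C_\Delta=\Lambda\Big(\frac{4U}{d}\Big)^{2m+3},
\qquad
\Lambda=\begin{cases}1,&\circledast\in\{\ast,\boxplus\},\\ 2+1/\min_k\lambda_k,&\circledast=\uplus.\end{cases}
\end{equation}
For $\ast$ and $\boxplus$, the resulting $C$ is smaller than the constant of \cite[Remark 1.10]{JV}, which exceeds $(6U/d)^{4m}$. For $\uplus$, a dependence on the weights $\lambda_k$ cannot be avoided (Remark \ref{rem:weights}).
\end{Remark}

The argument in \cite{JV} passes from $\mu$ to $\nu$ through six intermediate laws and adds seven estimates, using subadditivity of $\Wnc$ under convolution. We use no intermediate law. We match the jumps of $\eta$ with those of $\Delta$ once, sending any surplus to the origin, and build $\mu$ and $\nu$ from the same Gaussian and Poisson variables. The distance is then bounded by a variance, or by a Hilbert--Schmidt norm in the Boolean case. Subadditivity is never used. This matters for $\uplus$, where it fails (Remark \ref{rem:subadditive}), so the argument below also fills a gap in the Boolean case of \cite{JV}.

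Several ingredients come from earlier work. Testing the cumulants against $\prod_{j=0}^m(x-x_j)^2$ and localizing near the atoms are taken from \cite[Section 4]{JV}. Trapping an indicator between two polynomials is the device of Chebyshev, Markov and Stieltjes \cite{Akh}. Couplings of L\'evy measures with a reservoir at the origin appear in \cite{GMS}, and for $\ast$, bounds like Lemma \ref{lem:matching} are known \cite{CLLP,KL}. Lemma \ref{lem:trace} is the tracial form of an inequality of Kittaneh \cite{Kit}; compare \cite[Theorem 1.5]{BV}. The matrices used for $\uplus$ are the usual Boolean Fock space model \cite{BS}. Our contribution is the way these are combined, and the Boolean case of Lemma \ref{lem:matching}.

Section \ref{sec:prelim} lists the standard facts we need. Section \ref{sec:wasserstein} bounds the Wasserstein distance by the cost of a matching. Section \ref{sec:proof} finds a matching whose cost is of order $\Ec$.

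\section{Preliminaries}\label{sec:prelim}

\subsection{Infinitely divisible distributions}
The law $\mu=g_{\sigma^2}\circledast\pi_\eta\circledast\delta_a$ is determined by a transform that is additive under $\circledast$; see \cite{Sato,BP,SW}. For $\ast$, the logarithm of its characteristic function is
\[
ias-\tfrac12\sigma^2s^2+\int(e^{isx}-1-isx)\,\eta(dx).
\]
For $\boxplus$, its Voiculescu transform is
\begin{equation}\label{eq:K}
K(z)=a+\frac{\sigma^2}{z}+\int\frac{x^2}{z-x}\,\eta(dx),\qquad \operatorname{Im}z>0.
\end{equation}
For $\uplus$, its Cauchy transform $\int(z-x)^{-1}\mu(dx)$ equals $1/(z-K(z))$, with the same $K$. In all three cases the mass of $\eta$ at the origin is irrelevant, and the L\'evy pair of $\mu$ is
\begin{equation}\label{eq:pair}
\Big(a-\int\frac{x^3}{1+x^2}\,\eta(dx),\quad \sigma^2\delta_0+\frac{x^2}{1+x^2}\,\eta(dx)\Big).
\end{equation}
If the L\'evy pairs converge (weakly in the second coordinate), then the laws converge weakly. This is \cite[\S19]{GK} for $\ast$ and \cite[Theorem 3.8]{BNT} for $\boxplus$. For $\uplus$ it follows from the convergence of the Cauchy transforms.

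\subsection{Cumulants}
Let $p\ge2$ be even. Then $\mu$ has a finite moment of order $p$ if and only if $\eta$ does, and in that case
\begin{equation}\label{eq:cumulants}
\kappa_1[\mu]=a,\qquad \kappa_2[\mu]=\sigma^2+m_2[\eta],\qquad \kappa_n[\mu]=m_n[\eta]\quad(3\le n\le p).
\end{equation}
See \cite[\S25]{Sato} for $\ast$, \cite[Theorem 1.3 and Proposition 2.3]{BG} for $\boxplus$, and \cite[Section 4]{Has} for $\uplus$.

\section{Free Wasserstein distance}\label{sec:wasserstein}

Following Biane and Voiculescu \cite{BV}, $\Wnc(\mu,\nu)$ is the infimum of $\varphi(|X-Y|)$ over self-adjoint $X,Y$ with laws $\mu,\nu$ in a tracial probability space $(\Ac,\varphi)$. For unbounded supports, affiliated operators are allowed. Classical couplings are admissible, so $\Wnc\le W_1$, and it is enough to bound $W_1$. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{Vil}, for laws with finite first moments,
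\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big| : f:\R\to\R\text{ bounded and $1$-Lipschitz}\Big\}.
\end{equation}
In particular, $W_1$ is lower semicontinuous under weak convergence.

\begin{Lemma}\label{lem:trace}
Let $\tau$ be a positive tracial functional on a unital $C^*$-algebra $\Ac$, and put $\|V\|_2=\tau(V^*V)^{1/2}$. If $X,Y,P\in\Ac$, with $X,Y$ self-adjoint, and $f:\R\to\R$ is $1$-Lipschitz, then
\[
\|f(X)P-Pf(Y)\|_2\le\|XP-PY\|_2 .
\]
\end{Lemma}

\begin{proof}
Left multiplication by $X$ and right multiplication by $Y$ are commuting bounded self-adjoint operators on $L^2(\Ac,\tau)$. Let $\gamma$ be their joint spectral measure at the vector $P$. The squares of the two sides are $\int(f(x)-f(y))^2\,d\gamma$ and $\int(x-y)^2\,d\gamma$.
\end{proof}

\begin{Definition}
A \emph{matching} of $\eta$ and $\Delta$ is a finite family $(t_i,u_i,v_i)_{i=1}^r$ in $(0,\infty)\times\R\times\R$ such that $\sum_it_i\delta_{u_i}=\eta$ and $\sum_it_i\delta_{v_i}=\Delta$ on $\R\setminus\{0\}$. Its \emph{cost} is $c=\sum_it_i(u_i-v_i)^2$.
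\end{Definition}

\begin{Lemma}\label{lem:matching}
If $\eta$ and $\Delta$ have a matching of cost $c$, then, with $\Lambda$ as in \eqref{eq:constant},
\[
W_1(\mu,\nu)^2\le(a-b)^2+\Lambda\big((\sigma-\zeta)^2+c\big).
\]
\end{Lemma}

\begin{proof}
Let $f$ be as in \eqref{eq:KR}.

\smallskip
\emph{Classical and free cases.} Take $\circledast$-independent variables $Z,N_1,\dots,N_r$ with laws $g_1$ and $\pi_{t_i\delta_1}$, and let $\varphi$ denote the expectation. In the free case these laws have compact support, so the variables can be taken in a tracial $C^*$-probability space \cite[Lecture 7]{NS}. By additivity of the transforms,
\[
X=a+\sigma Z+\sum_iu_iN_i\qquad\text{and}\qquad Y=b+\zeta Z+\sum_iv_iN_i
\]
have laws $\mu$ and $\nu$. The variables $1,Z,N_1,\dots,N_r$ are orthogonal, with squared norms $1,1,t_1,\dots,t_r$. Hence
\[
\big|\varphi(f(X)-f(Y))\big|^2\le\|f(X)-f(Y)\|_2^2\le\|X-Y\|_2^2=(a-b)^2+(\sigma-\zeta)^2+c .
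\]
The second inequality holds pointwise for $\ast$, and is Lemma \ref{lem:trace} with $P=1$ for $\boxplus$.

\smallskip
\emph{Boolean case.} On $\C^{r+2}$, with orthonormal basis $\omega,e_0,e_1,\dots,e_r$, consider
\[
X=\begin{pmatrix}a&\xi^{T}\\ \xi&D\end{pmatrix},\qquad
\xi=(\sigma,u_1\sqrt{t_1},\dots,u_r\sqrt{t_r})^T,\qquad
D=\operatorname{diag}(0,u_1,\dots,u_r).
\]
The Schur complement formula gives $\langle(z-X)^{-1}\omega,\omega\rangle=1/(z-K(z))$ with $K$ as in \eqref{eq:K}. So $\mu$ is the spectral measure of $X$ at $\omega$. Replacing $a,\sigma,u_i$ by $b,\zeta,v_i$ gives a matrix $Y$ whose spectral measure at $\omega$ is $\nu$.

For $1\le k\le m$, put $I_k=\{i:v_i=x_k\}$ and $\psi_k=\lambda_k^{-1/2}\sum_{i\in I_k}\sqrt{t_i}\,e_i$. Since $\sum_{i\in I_k}t_i=\lambda_k$, the vectors $\omega,e_0,\psi_1,\dots,\psi_m$ are orthonormal. Their span is invariant under $Y$:
\[
Y\omega=b\omega+\zeta e_0+\sum_kx_k\sqrt{\lambda_k}\,\psi_k,\qquad Ye_0=\zeta\omega,\qquad Y\psi_k=x_k\sqrt{\lambda_k}\,\omega+x_k\psi_k .
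\]
Thus the orthogonal projection $P$ onto this span commutes with $Y$ and fixes $\omega$. Lemma \ref{lem:trace}, with $\tau$ the unnormalized trace, yields
\[
\Big|\int f\,d\mu-\int f\,d\nu\Big|=\big|\langle(f(X)P-Pf(Y))\omega,\omega\rangle\big|\le\|XP-PY\|_2=\|(X-Y)P\|_2 .
\]
Finally, $\|(X-Y)P\|_2^2$ is the sum of the terms
\begin{align*}
\|(X-Y)\omega\|^2&=(a-b)^2+(\sigma-\zeta)^2+c,\qquad\quad \|(X-Y)e_0\|^2=(\sigma-\zeta)^2,\\
\|(X-Y)\psi_k\|^2&=\frac1{\lambda_k}\Big(\sum_{i\in I_k}t_i(u_i-v_i)\Big)^2+\frac1{\lambda_k}\sum_{i\in I_k}t_i(u_i-v_i)^2\\
&\le\Big(1+\frac1{\lambda_k}\Big)\sum_{i\in I_k}t_i(u_i-v_i)^2\qquad(1\le k\le m),
\end{align*}
where the inequality is Cauchy--Schwarz. The sets $I_k$ are disjoint, so summing gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The proof has three steps. We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $x_1,\dots,x_m$.

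\medskip
\noindent\textbf{Step I.} We may assume that $\eta$ has finite support. Indeed, choose Borel maps $s_j:\R\to\R$ of finite range with $|s_j(x)|\le|x|$ and $s_j(x)\to x$ for all $x$. Let $\mu_j$ be obtained from $\mu$ by replacing $\eta$ with its image under $s_j$. By dominated convergence in \eqref{eq:cumulants} and \eqref{eq:pair}, the first $2m+2$ cumulants of $\mu_j$ tend to those of $\mu$, and $\mu_j\to\mu$ weakly. As $W_1$ is lower semicontinuous, \eqref{eq:main} passes from $\mu_j$ to $\mu$.

\medskip
\noindent\textbf{Step II.} Let $T(x)$ be the point of $\{x_0,\dots,x_m\}$ nearest to $x$, with ties broken to the left. Put $J_k=T^{-1}(x_k)$ and $w_k=\eta[J_k]$. We show that
\begin{equation}\label{eq:three}
(\sigma-\zeta)^2\lesssim\Ec,\qquad \int(x-T(x))^2\,\eta(dx)\lesssim\Ec,\qquad |w_k-\lambda_k|\lesssim\Ec\quad(1\le k\le m).
\end{equation}
For a real polynomial $p=\sum_{n=2}^{2m+2}p_nx^n$, put $\|p\|=\sum_n|p_n|$. By \eqref{eq:cumulants},
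\begin{equation}\label{eq:test}
p_2(\sigma^2-\zeta^2)+\int p\,d(\eta-\Delta)=\sum_{n=2}^{2m+2}p_n\big(\kappa_n[\mu]-\kappa_n[\nu]\big)\le\|p\|\,\Ec .
\end{equation}

First take $p=q:=\prod_{j=0}^m(x-x_j)^2$. We have $q\ge0$, $q_2>0$ and $\int q\,d\Delta=0$. Since $\zeta\le\sigma$, it follows that $(\sigma-\zeta)^2\le\sigma^2-\zeta^2\lesssim\Ec$ and $\int q\,d\eta\lesssim\Ec$. Moreover, $|x-x_j|\ge d/2$ for $x\notin J_j$, so $(x-T(x))^2\le(2/d)^{2m}q(x)$. This proves the first two bounds.

For the third, expand $1/q=R_0+\dots+R_m$ in partial fractions, with $R_j$ the principal part at $x_j$. The polynomials $h_j=qR_j$ have degree at most $2m+1$ and add up to $1$. Each $R_j$ is bounded outside $J_j$, so $|h_j|\lesssim q$ there. Writing $1-h_k=\sum_{j\ne k}h_j$ on $J_k$, we get
\[
|\one_{J_k}-h_k|\le Aq\quad\text{on }\R,\qquad A:=m\max_j\sup_{x\notin J_j}|R_j(x)| .
\]
Fix $k\ge1$ and let $p^\pm=Aq\pm h_k$. Then $p^\pm\ge\pm\one_{J_k}$, with equality on the support of $\Delta$. Also $p^\pm$ is divisible by $x^2$ and non-negative near the origin, so $p^\pm_2\ge0$. Therefore \eqref{eq:test} gives
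\[
\pm(w_k-\lambda_k)\le\int p^\pm\,d(\eta-\Delta)\le\|p^\pm\|\,\Ec,
\]
and \eqref{eq:three} is proved.

\medskip
\noindent\textbf{Step III.} We define step functions $u,v$ on the disjoint union of $m+1$ copies of $(0,\infty)$, indexed by $k=0,\dots,m$ and carrying Lebesgue measure. On the $k$-th copy:
\begin{itemize}
\item divide $(0,w_k)$ into one interval of length $\eta[\{x\}]$ for each atom $x\in J_k$, set $u=x$ on that interval, and set $u=0$ beyond $w_k$;
\item set $v=x_k\one_{(0,\lambda_k)}$ if $k\ge1$, and $v=0$ if $k=0$.
\end{itemize}
Cut the set where $(u,v)\ne(0,0)$ into finitely many intervals on which $(u,v)$ is constant. Their lengths $t_i$ and the values $(u_i,v_i)$ form a matching of $\eta$ and $\Delta$. On the $k$-th copy we have $T\circ u=x_k\one_{(0,w_k)}$ almost everywhere. Hence the cost satisfies
\begin{equation}\label{eq:cost}
\begin{aligned}
c=\|u-v\|_{L^2}^2&\le2\|u-T\circ u\|_{L^2}^2+2\|T\circ u-v\|_{L^2}^2\\
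&=2\int(x-T(x))^2\,\eta(dx)+2\sum_{k=1}^mx_k^2\,|w_k-\lambda_k| .
\end{aligned}
\end{equation}
By \eqref{eq:three}, $(\sigma-\zeta)^2+c\lesssim\Ec$, and Lemma \ref{lem:matching} gives \eqref{eq:main}. \qed

\medskip
The remarks below justify the side comments of the introduction. They are not needed for Theorem \ref{thm:main}.

\begin{Remark}[The constant \eqref{eq:constant}]
Let $B=(2U/d)^{2m}$. The norm $\|\cdot\|$ is submultiplicative on polynomials, so $\|q\|\le(2U)^{2m}$, while $q_2\ge d^{2m}$. Also
\[
R_k(x)=\frac{1-2S_k(x-x_k)}{Q_k^2\,(x-x_k)^2},\qquad Q_k=\prod_{j\ne k}(x_k-x_j),\qquad S_k=\sum_{j\ne k}\frac1{x_k-x_j},
\]
with $|Q_k|\ge d^m$ and $|S_k|\le m/d$. Thus $A\le4m(m+1)d^{-2m-2}$ and $\|h_k\|\le(1+4mU/d)B$. The three bounds in \eqref{eq:three} therefore hold with constants $B$, $4^mB$ and $13m^2Ud^{-2}B$. By \eqref{eq:cost} and $m^3\le4^m$,
\[
(\sigma-\zeta)^2+c\le\big(1+2\cdot4^m+26m^3U^3d^{-2}\big)B\,\Ec\le(4U/d)^{2m+3}\,\Ec .
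\]
\end{Remark}

\begin{Remark}[Boolean convolution is not a contraction]\label{rem:subadditive}
The distance from a law to $\delta_y$, in either sense, is its mean absolute deviation from $y$. For $\uplus$ we have $g_1=\frac12(\delta_{-1}+\delta_1)$ and $\rho:=g_1\uplus\delta_{3/2}=\frac45\delta_2+\frac15\delta_{-1/2}$. So
\[
\Wnc(\rho\uplus\delta_{-3/2},\,\delta_{3/2}\uplus\delta_{-3/2})=\Wnc(g_1,\delta_0)=1>\tfrac45=\Wnc(\rho,\delta_{3/2}).
\]
The subadditivity stated in \cite[Lemma 3.3]{JV} therefore fails for $\uplus$. The later paper \cite{GJ} states it only for $\ast$ and $\boxplus$.
\end{Remark}

\begin{Remark}[Dependence on the weights]\label{rem:weights}
For $\circledast=\uplus$ and $0<h<1$, take $a=b=1$, $\sigma=\zeta=0$, $\Delta=h^2\delta_1$ and $x^2\eta(dx)=\frac{h^2}2(\delta_{1-h}+\delta_{1+h})$. By \eqref{eq:K},
\[
\nu=\tfrac12(\delta_{1-h}+\delta_{1+h}),\qquad \mu=\tfrac12\delta_1+\tfrac14(\delta_{1-\sqrt2h}+\delta_{1+\sqrt2h}).
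\]
Comparing both laws with $\delta_1$ gives $\Wnc(\mu,\nu)\ge(1-1/\sqrt2)h$. On the other hand, $S=O(h^4)$ and $m_2[\mu]=1+h^2$. The constant in Theorem \ref{thm:JV} must thus be at least of order $1/h=\lambda_1^{-1/2}$, which is the order given by \eqref{eq:constant}. In particular, the explicit constant of \cite[Remark 1.10]{JV}, which stays bounded in this example, is not valid for $\uplus$.
\end{Remark}

\end{document}
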